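\documentclass[reqno,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\xs}{x^{\star}}
\newcommand{\ii}{\mathrm i}
\newcommand{\e}{\mathrm e}
\newcommand{\dd}{\mathrm d}
\newcommand{\cV}{\mathcal V}
\newcommand{\cN}{\mathcal N}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\lne}{\lvert\ln\eps\rvert}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\ord}{ord}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1}}

\begin{document}

\title{Suppressing the Delay at a Controllable Hopf Bifurcation\\ of a Drifting Equilibrium}
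\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a smooth system whose parameter crosses a Hopf bifurcation at
speed $\eps$, the critical modes being controllable by one input. If some
derivative of the equilibrium with respect to the parameter is nonzero at the
bifurcation, we construct a smooth feedback which vanishes on the equilibrium
and makes solutions follow a stable square-root branch, with no delay in the
limit $\eps\to0$. For analytic systems this condition is necessary. The result
removes the two genericity hypotheses of a theorem of Berglund, and sharpens
its estimate when they hold. The tracking error is $O(\eps^{1/3})$ if the
parameter and the input act in different directions, and
$O((\eps\lne)^{1/3})$ otherwise. Both orders are optimal among smooth
feedbacks of this kind which keep the equilibrium linearly stable before the
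bifurcation and leave at most two critical eigenvalues.
\end{abstract}

\noindent\emph{2020 Mathematics Subject Classification.} 34E15, 34E20, 34H20, 93C70.

\noindent\emph{Key words and phrases.} Hopf bifurcation, bifurcation delay,
feedback control, singular perturbations, turning point, Li\'enard equation.

\section{Introduction}

A device whose characteristics deteriorate slowly may be modelled by
\begin{equation}\label{in1}
\eps\frac{\dd x}{\dd\tau}=f(x,\tau),\qquad 0<\eps\ll1,
\end{equation}
its intended state being an equilibrium $\xs(\lambda)$ of the frozen field
$f(\cdot,\lambda)$. While this equilibrium is linearly stable, solutions follow
it at a distance $O(\eps)$ \cite{VBK}. One would like the loss of stability to
announce itself by a small, gradual change of the state. At a generic
supercritical pitchfork bifurcation it does \cite{LS}. At a Hopf bifurcation of
an analytic system it does not: solutions stay near the unstable equilibrium
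for a slow time of order one, and then leave it abruptly
\cite{Sh,Ne,BER}. See \cite{Ne2} for recent results on the maximal delay.

Classical bifurcation control \cite{Ae,AF,CMW} shapes the attractors of the
frozen system, for instance by making the bifurcation supercritical. This does
not remove the delay. Work on slow--fast control systems has addressed other
goals, such as stabilizing nonhyperbolic points \cite{JS} and canard cycles
\cite{JK}, or optimizing planar entry--exit transitions \cite{BKS}. The problem
considered here is due to Berglund \cite{Be}; see also \cite{BS,Be2}. Given a
vector $b$, one looks for a smooth scalar feedback $u$, independent of $\eps$
and vanishing on $\xs$, such that the solutions of
\begin{equation}\label{main}
\eps\frac{\dd x}{\dd\tau}=f(x,\tau)+b\,u(x,\tau)
\end{equation}
pass at the bifurcation time $\tau=0$ from $\xs$ to a branch $x_+$ whose
distance from $\xs$ is of order $\sqrt\tau$.

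The main theorem of \cite{Be}, which is the strongest result we know of on this
problem, provides such a feedback for analytic systems with controllable
critical modes. It needs two further hypotheses. The first, (H4), restricts the
quadratic and cubic terms of $f$. The second, (H5), asks that a particular
component of the velocity $\dot x^\star(0)$ be nonzero. The tracking error is
then $O(\eps/|\tau|)$ before the bifurcation, $O(\eps^{1/3})$ for
$|\tau|\le\eps^{2/3}$, and
\begin{equation}\label{old}
O\bigl(\eps\tau^{-1}+\eps^{1/2}\tau^{-1/4}\e^{-\kappa\tau^2/\eps}\bigr)
\end{equation}
afterwards, the second term being due to weakly damped oscillations around
$x_+$. We improve this theorem in three ways.
\begin{enumerate}
\item We drop (H4) and analyticity, and replace (H5) by the condition that some
derivative of $\xs$ at $0$ be nonzero. For analytic systems this only says that
$\xs$ is not constant, which is necessary.
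\item If $\partial_\lambda f(0,0)$ is not a multiple of $b$, as is the case
under (H5), we keep the first two bounds and replace \eqref{old} by
$O(\eps\tau^{-1/2}+\eps^2\tau^{-5/2})$. No input can improve the order of the
term $\eps\tau^{-1/2}$.
\item The maximal error is $O(\eps^{1/3})$ in that case and
$O((\eps\lne)^{1/3})$ in the remaining one. We prove matching lower bounds for
all smooth feedbacks as above which keep $\xs$ linearly stable for $\lambda<0$
and leave at most two critical eigenvalues. The last restriction is void in the
plane.
\end{enumerate}

From \cite{Be} we take the idea of creating a double zero eigenvalue, the
division of time into three regions, and the use of an energy to select a
potential well. In the construction we replace the center manifold reduction by
input--output linearization \cite{Is}, and we impose an oscillator with a
quadratic damping term, $\ddot\xi=\xi(\lambda-\xi^2-2\dot\xi)+\dotsb$. It is
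classical that equations of this modified Emden type are integrable \cite{CSL},
and become linear in the variable $\xi^2$ and the time $\int\xi\,\dd t$. This
supplies explicit Lyapunov functions. When $\partial_\lambda f(0,0)$ is a
multiple of $b$, two more steps are needed. We first tune the feedback so that
the slow solution has a pole at some order of its expansion in $\eps$. That such
poles prevent a delay is an idea from the theory of resonance at turning points
\cite{AO,Mat}. We then show that the solution reaches the same branch $x_+$
whichever side of $\xs$ it leaves on. For the slow passage through a pitchfork
in oscillators without the quadratic damping, see \cite{Mar}.

Section \ref{s:res} states the results. The feedback is constructed in Section
\ref{s:des}, and the time-dependent system is analysed in Section \ref{s:slow}.
Section \ref{s:low} proves the lower bounds, and Section \ref{s:rem} lists some
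cases which are not covered.

\section{The Problem and Main Results}\label{s:res}

Let $b\in\R^n$, $n\ge2$. To \eqref{main} we associate the \emph{frozen system}
\begin{equation}\label{frozen}
\frac{\dd x}{\dd t}=f(x,\lambda)+b\,u(x,\lambda).
\end{equation}
A matrix is \emph{Hurwitz} if all its eigenvalues have negative real part. The
following hypotheses are in force throughout.
\begin{description}
\item[(H1) Smoothness.] The field $f$ is $C^\infty$ near $(0,0)\in\R^n\times\R$.
\item[(H2) Hopf point.] We have $f(0,0)=0$, and $A=\partial_xf(0,0)$ has simple
eigenvalues $\pm\ii\omega_0\ne0$. Its other eigenvalues have negative real part.
\item[(H3) Controllability.] The vector $b$ does not lie in the stable subspace
$E^s$ of $A$.
\end{description}
These are the first three hypotheses of \cite{Be}, without analyticity and
without transversal crossing of the eigenvalues. Since $A$ is invertible, there
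is a unique smooth branch $\xs(\lambda)$ of zeros of $f$ with $\xs(0)=0$. We
consider two conditions on its motion.
\begin{description}
\item[(D1) Drift.] Some derivative of $\xs$ at $\lambda=0$ is nonzero.
\item[(D2) Unmatched drift.] $\partial_\lambda f(0,0)\notin\R b$.
\end{description}
As $A\dot x^\star(0)=-\partial_\lambda f(0,0)$, condition (D2) implies (D1).
Hypothesis (H5) of \cite{Be} is equivalent to
$\partial_\lambda f(0,0)\notin\R b+E^s$, and so implies (D2).

A \emph{square-root branch} is a continuous family $x_+(\lambda)$,
$0\le\lambda\le T$, of equilibria of \eqref{frozen} such that
$\|x_+(\lambda)-\xs(\lambda)\|/\sqrt\lambda$ has a finite nonzero limit as
$\lambda\to0+$. We write
\[
\delta=(\eps\lne)^{1/3}.
\]

\begin{theorem}\label{t:main}
Assume (H1)--(H3) and (D1). There exist
\begin{itemize}
\item positive constants $T$, $M$, $c_2$ and a neighbourhood $\cN$ of $0\in\R^n$,
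\item a smooth feedback $u(x,\lambda)$ defined near $(0,0)$, analytic if $f$ is
analytic, with $u(\xs(\lambda),\lambda)=0$,
\item a square-root branch $x_+$, linearly stable for $0<\lambda\le T$,
\end{itemize}
such that the following holds. For each $\tau_0\in[-T,0)$ there are
$c_1,\eps_0>0$ such that, for $0<\eps<\eps_0$, every solution of \eqref{main}
with $x(\tau_0)\in\cN$ exists on $[\tau_0,T]$, and
\begin{equation}\label{b0}
\|x(\tau)-\xs(\tau)\|\le M\frac{\eps}{|\tau|},\qquad
\tau_0+c_1\eps\lne\le\tau\le-\eps^{2/3}.
\end{equation}
If (D2) holds, then in addition
\begin{align}
\|x(\tau)-\xs(\tau)\|&\le M\eps^{1/3},
 &-\eps^{2/3}&\le\tau\le\eps^{2/3},\label{a1}\\
\|x(\tau)-x_+(\tau)\|&\le M\Bigl(\frac{\eps}{\tau^{1/2}}+\frac{\eps^2}{\tau^{5/2}}\Bigr),
 &\eps^{2/3}&\le\tau\le T.\label{a2}
\end{align}
If (D2) fails, then instead
\begin{align}
\|x(\tau)-\xs(\tau)\|&\le M\delta,&-\eps^{2/3}&\le\tau\le c_2\delta^2,\label{b1}\\
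\|x(\tau)-x_+(\tau)\|&\le M\frac\eps\tau,&c_2\delta^2&\le\tau\le T.\label{b2}
\end{align}
\end{theorem}

The right-hand side of \eqref{a2} is at most $2M\eps/\tau$ (we take $T<1$), so
Theorem \ref{t:main} contains the main theorem of \cite{Be}. At
$\tau=\eps^{1/2}$, for example, the bound improves from $\eps^{3/8}$ to
$\eps^{3/4}$.

\begin{remark}
If $f$ is analytic and (D1) fails, then $\xs\equiv0$, and $x\equiv0$ solves
\eqref{main} for every feedback vanishing on $\xs$. Thus, for analytic systems
satisfying (H2) and (H3), such a feedback can steer all nearby solutions to a
square-root branch if and only if $\xs$ is not constant.
\end{remark}

\begin{example}
Let $f(x,\lambda)=f_0(x)+\lambda b$ satisfy (H1)--(H3), so that the parameter
and the input enter through the same channel. This form arises for the
FitzHugh--Nagumo equations with a current ramp \cite{BER}, when the control is
also a current. Hypothesis (H5) fails for every $f_0$. However,
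$\dot x^\star(0)=-A^{-1}b\neq0$, so \eqref{b1} and \eqref{b2} apply.
\end{example}

To state the lower bounds, call a smooth feedback $u(x,\lambda)$
\emph{admissible} if it vanishes on $\xs$ and
\begin{description}
\item[(A1)] the linearization of \eqref{frozen} at $\xs(\lambda)$ is Hurwitz for
small $\lambda<0$;
\item[(A2)] at $\lambda=0$ it has at most two eigenvalues on the imaginary axis,
counted with multiplicity;
\item[(A3)] the system \eqref{frozen} has a square-root branch $x_+$.
\end{description}
The feedbacks of \cite{Be} and of Theorem \ref{t:main} are admissible. Put
$\bar x(\tau)=\xs(\tau)$ for $\tau\le0$ and $\bar x(\tau)=x_+(\tau)$ for
$\tau\ge0$.

\begin{theorem}\label{t:low}
Assume (H1)--(H3), and let $u$ be admissible. For every small $T>0$ there is
$c_0>0$ such that, for small $\eps$, every solution of \eqref{main} on $[-T,T]$
satisfies
\[
\max_{|\tau|\le T}\|x(\tau)-\bar x(\tau)\|\ge
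\begin{cases}
c_0\,\eps^{1/3}&\text{if (D2) holds,}\\
c_0\,(\eps\lne)^{1/3}&\text{if (D2) fails.}
\end{cases}
\]
\end{theorem}

In particular, (D2) is necessary and sufficient for an admissible feedback to
achieve the estimates of \cite{Be}. The optimality of the first term in
\eqref{a2} is shown in Proposition \ref{p:univ}.

\section{Construction of the Feedback}\label{s:des}

In this section and the next we assume (D1). The letter $C$ denotes constants
which do not depend on $\eps$, on $\tau_0$ or on the solution, and which do not
increase when $T$ is decreased.

\subsection{Choice of Coordinates}

Let $\ell$ be a row vector with $\ell b=0$ and $\ell Ab\ne0$. Then
$\cV=\ker\ell\cap\ker\ell A$ is a complement of the plane spanned by $b$ and
$Ab$. Let $\Pi$ be the projection on $\cV$ along this plane, and set
\[
B=\Pi A|_{\cV},\qquad \beta(\lambda)=\ell\dot x^\star(\lambda),\qquad
r_0(\lambda)=\ell\,\partial_\lambda f(\xs(\lambda),\lambda).
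\]
We call a function \emph{flat} if its Taylor series at $0$ vanishes.

\begin{lemma}\label{l:out}
One can choose $\ell$ so that $B$ is Hurwitz and $\beta,r_0$ are not both flat.
If (D2) holds, one can also arrange that $r_0(0)=1$.
\end{lemma}

\begin{proof}
First let $\ell\ne0$ vanish on the hyperplane $\R b+E^s$. The map induced by $A$
on $\R^n/E^s$ has no real eigenvector, so $\ell Ab\ne0$. Here $\cV=E^s$, and $B$
is Hurwitz. By continuity, $B$ is Hurwitz for all $\ell$ in a nonempty open
subset of $\{\ell:\ell b=0\}$, which is invariant under multiplication by
nonzero numbers. Under (D2), this set contains an $\ell$ with $r_0(0)=1$.

In general, (D1) gives $\dot x^\star(\lambda)=\lambda^mw+O(\lambda^{m+1})$ with
$w\ne0$. If $w\notin\R b$, choose $\ell$ with $\ell w\ne0$; then $\beta$ is not
flat. If $w\in\R b$, then $r_0(\lambda)=-\lambda^m\ell Aw+O(\lambda^{m+1})$ is
not flat.
\end{proof}

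We fix such an $\ell$ and use the local coordinates $\zeta=(\xi,\eta,y)$ given by
\[
\xi=\ell(x-\xs(\lambda)),\qquad\eta=\ell f(x,\lambda),\qquad
y=\Pi(x-\xs(\lambda)).
\]
The variable $y$ is absent if $n=2$. The feedback is
\begin{equation}\label{feedback}
u=\frac{G(\xi,\eta,\lambda)-\ell(\partial_xf)f}{\ell(\partial_xf)b},\qquad
G=\xi\bigl(\mu(\lambda)-\xi^2-2\eta\bigr)+\bigl(\nu(\lambda)-\xi^2\bigr)\eta .
\end{equation}
Here $\mu$ and $\nu$ are polynomials of the form $\lambda+O(\lambda^2)$, to be
fixed in Section \ref{ss:pole}. Clearly $u$ vanishes on $\xs$, and is analytic if
$f$ is. Since $\ell b=0$ and $\Pi b=0$, equation \eqref{main} becomes
\begin{equation}\label{nf}
\begin{split}
\eps\dot\xi&=\eta-\eps\beta(\tau),\\
\eps\dot\eta&=G(\xi,\eta,\tau)+\eps r(\zeta,\tau),\\
\eps\dot y&=g(\zeta,\tau)-\eps\Pi\dot x^\star(\tau).
\end{split}
\end{equation}
The functions $r=\ell\,\partial_\lambda f$ and $g=\Pi f$ do not depend on
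$\mu,\nu$. They satisfy $r(0,\tau)=r_0(\tau)$, $g(0,\tau)=0$ and
$\partial_yg(0,0)=B$. Hence there are a scalar product on $\cV$, a constant
$\kappa>0$ and a ball $\cB$ around $\zeta=0$ such that
\begin{equation}\label{contr}
\langle g(\zeta,\lambda)-g(\zeta',\lambda),y-y'\rangle\le
|y-y'|\bigl(-\kappa|y-y'|+C|\xi-\xi'|+C|\eta-\eta'|\bigr)
\end{equation}
for $\zeta,\zeta'\in\cB$ and $|\lambda|\le T$, provided $T$ is small.

\subsection{The Frozen System}

\begin{lemma}\label{l:frozen}
For small $T$ there is a compact neighbourhood $\cN$ of $x=0$ such that, for
every $\lambda\in[-T,0]$, all solutions of \eqref{frozen} starting in $\cN$ stay
in the interior of $\cB$ and tend to $\xs(\lambda)$. The feedback is admissible,
with a square-root branch
\[
\zeta_+(\lambda)=\bigl(\sqrt{\mu(\lambda)},0,y_+(\lambda)\bigr)
\]
which is a smooth function of $\sqrt\lambda$ and is linearly stable for
$0<\lambda\le T$.
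\end{lemma}

\begin{proof}
The variables $(\xi,\eta)$ obey a closed system. The quantity
$Z=\mu-\xi^2+(\ii-1)\eta$ satisfies
\[
\frac{\dd Z}{\dd t}=(\ii-1)\xi Z+(\ii-1)(\nu-\xi^2)\eta .
\]
Let $\lambda\le0$. Then $\re Z+\im Z=\mu-\xi^2\le0$, so we may write
$Z=|Z|\e^{\ii\phi}$ with $\phi\in[3\pi/4,7\pi/4]$. The continuous function
$\Phi=|Z|\e^{\phi}$ satisfies, where $Z\neq0$,
\[
\frac{\dd}{\dd t}\ln\Phi=\re\Bigl(\frac{1-\ii}{Z}\frac{\dd Z}{\dd t}\Bigr)
=\frac{2(\nu-\xi^2)\eta^2}{|Z|^2}\le0 .
\]
Thus $|Z(t)|\le\e^\pi|Z(0)|$. Since $|Z|$ is comparable to $|\mu|+\xi^2+|\eta|$,
the pair $(\xi,\eta)$ stays small if $\cN$ and $T$ are small. By \eqref{contr},
so does $y$. The only orbit contained in $\{(\nu-\xi^2)\eta=0\}$ is the origin.
LaSalle's principle gives $(\xi,\eta)\to0$, and \eqref{contr} then gives
$y\to0$.

For $\lambda\geq0$, define $y_+$ by $g(\sqrt\mu,0,y_+,\lambda)=0$, using the
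implicit function theorem. The linearizations at $0$ and at $\zeta_+$ are block
triangular. One diagonal block is close to $B$, and the other is respectively
\[
\begin{pmatrix}0&1\\\mu&\nu\end{pmatrix}\qquad\text{and}\qquad
\begin{pmatrix}0&1\\-2\mu&\nu-\mu-2\sqrt\mu\end{pmatrix}.
\]
The remaining assertions follow.
\end{proof}

\begin{remark}
The term $-2\xi\eta$ in $G$ makes the damping on $x_+$ of order $\sqrt\lambda$,
whereas it is of order $\lambda$ in \cite{Be}. There the coefficient of
$\xi\eta$ is set to zero in order to obtain stability at $\lambda=0$. The proof
above shows that stability does not require this.
\end{remark}

\subsection{Choice of $\mu$ and $\nu$}\label{ss:pole}

Insert the series $\sum_{j\ge1}\eps^j\zeta_j(\tau)$, with
$\zeta_j=(\xi_j,\eta_j,y_j)$, into \eqref{nf}. At order $\eps^j$ we find
\begin{equation}\label{rec}
\eta_j=\dot\xi_{j-1},\qquad\mu\xi_j+\nu\eta_j+w_j=0,\qquad
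\partial_\zeta g(0,\tau)\zeta_j+\tilde w_j=0,
\end{equation}
where $\dot\xi_0$ stands for $\beta$. The terms $w_j,\tilde w_j$ are polynomials
in $\zeta_1,\dots,\zeta_{j-1},\dot\zeta_{j-1}$ with smooth coefficients, and
$w_1=r_0$. These equations determine $\zeta_j$ for small $\tau\ne0$.

Suppose that $\zeta_1,\dots,\zeta_{j-1}$ are smooth at $0$. Then $\zeta_j$ is
smooth if $w_j(0)=0$, and has a simple pole otherwise. Let $k\le\infty$ be the
first index with $w_k(0)\ne0$. If $k<\infty$, put $\theta=w_k(0)$.

If (D2) holds, we take $\mu=\nu=\lambda$, and then $k=1$, $\theta=1$. If (D2)
fails, then $r_0(0)=0$ and $k\ge2$. In this case we choose $\mu,\nu$ by the next
lemma.

\begin{lemma}\label{l:pole}
We have $k<\infty$ for at least one of the choices
\[
(\mu,\nu)=(\lambda,\lambda),\quad(\lambda+\lambda^j,\lambda),\quad
(\lambda,\lambda+\lambda^j),\qquad j\ge2 .
\]
\end{lemma}

\begin{proof}
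Suppose not. For each choice, the Taylor series of the coefficients give a
formal solution of \eqref{nf} with components in $\eps\R[[\tau,\eps]]$. Let
$\zeta^0$ be the one for $(\lambda,\lambda)$. By \eqref{rec} and Lemma
\ref{l:out}, its coefficients $\xi_1,\eta_1$ are not both flat. Hence one of
$\xi^0,\eta^0$ is a nonzero series $\psi$. Add $\lambda^j$ to $\mu$ if
$\psi=\xi^0$, and to $\nu$ otherwise. Let $\zeta^0+\Delta$ be the corresponding
formal solution.

Give $\tau$ the weight $2$ and $\eps$ the weight $3$, and let $\ord$ denote the
lowest weight occurring in a series. The components of $\zeta^0$ and $\Delta$
have order at least $3$, and $\eps\partial_\tau$ raises the order by at least
$1$. Subtract the two copies of \eqref{nf}. The first equation gives
$\Delta_\eta=\eps\partial_\tau\Delta_\xi$. The third gives
$\ord\Delta_y\ge\ord\Delta_\xi$, because $B$ is invertible. The second then
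reads
\[
(\eps^2\partial_\tau^2-\tau)\Delta_\xi=\tau^j\psi+
(\text{terms of weight at least }\ord\Delta_\xi+3).
\]
In particular $\Delta_\xi\ne0$. The operator on the left is homogeneous of
weight $2$ and injective on polynomials. Take the parts of lowest weight and set
$\eps=1$. We obtain a polynomial $\Psi\ne0$, independent of $j$, and polynomials
$P_j$ such that
\[
P_j''-\tau P_j=\tau^j\Psi\qquad\text{for all }j\ge2 .
\]

Define a linear form $\mathcal L$ on $\R[\tau]$ by $\mathcal L(\tau^l)=m_l$,
where
\[
m_0=1,\qquad m_1=m_2=0,\qquad m_{l+3}=(l+1)(l+2)m_l .
\]
Checking on monomials shows that $\mathcal L(P''-\tau P)=0$ for all $P$. Hence
$\mathcal L(\tau^j\Psi)=0$ for all $j\ge2$. This is a nontrivial linear
recurrence with constant coefficients for $(m_l)$, so this sequence grows at
most exponentially. But $m_{3l+3}/m_{3l}\to\infty$, a contradiction.
\end{proof}

\section{The Time-Dependent System}\label{s:slow}

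The feedback is now fixed, with $k<\infty$. Derivatives of norms are understood
as upper right derivatives. All estimates are derived for as long as
$\zeta\in\cB$. They show that $\zeta$ does not reach the boundary of $\cB$ when
$T$ and $\eps$ are small, and so they also give existence of the solution.

Away from the bifurcation we use the following form of the theorem of Tikhonov
and Vasil'eva \cite{VBK}.

\begin{lemma}\label{l:tikh}
Let $F(\zeta,\tau,\eps)$ be of class $C^{2k+2}$, with $F(0,\tau,0)=0$ and
$\partial_\zeta F(0,\tau,0)$ Hurwitz on $[\tau_0,\tau']$. Consider solutions of
$\eps\dot\zeta=F(\zeta,\tau,\eps)+O(\eps^{k+1})$ which start at $\tau_0$ in a
given compact subset of the basin of attraction of $0$ for $F(\cdot,\tau_0,0)$.
There is $c_1$ such that, for small $\eps$, they satisfy uniformly
\[
\zeta(\tau)=\sum_{j=1}^k\eps^j\zeta_j(\tau)+O(\eps^{k+1}),\qquad
\tau_0+c_1\eps\lne\le\tau\le\tau',
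\]
where the $\zeta_j$ are the coefficients of the formal solution.
\end{lemma}

\begin{proof}
By continuous dependence, the solutions enter any given ball around $0$ within a
time $O(\eps)$. In a small ball the flow contracts at a rate of order $1/\eps$,
in the norm given by the Lyapunov equation for $\partial_\zeta F(0,\tau,0)$. It
remains to compare $\zeta$ with the sum, which solves the equation up to
$O(\eps^{k+1})$.
\end{proof}

By Lemma \ref{l:frozen}, this applies to \eqref{nf} on $[\tau_0,\tau_0/2]$, for
all solutions with $x(\tau_0)\in\cN$. We put $\tau_1=\tau_0+c_1\eps\lne$.

\subsection{Reduction to a Forced Oscillator}

We subtract the regular part of the slow solution. Let
$\hat\zeta=(\hat\xi,\hat\eta,\hat y)$, where
\[
\hat\xi=\sum_{j<k}\eps^j\xi_j+\eps^k\Bigl(\xi_k+\frac\theta\mu\Bigr),\qquad
\hat\eta=\eps\frac{\dd\hat\xi}{\dd\tau}+\eps\beta,\qquad
\hat y=\sum_{j<k}\eps^jy_j .
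\]
By \eqref{rec}, $\hat\zeta$ is smooth and $O(\eps)$ on $[-T,T]$. When it is
inserted into \eqref{nf}, the right-hand sides exceed the left-hand sides by
$0$, $\theta\eps^k+O(\eps^{k+1})$ and $O(\eps^k)$ respectively. Moreover,
\[
G(\hat\xi+p,\hat\eta+q,\tau)-G(\hat\xi,\hat\eta,\tau)
=G(p,q,\tau)+O\bigl(\eps(|p|+|q|)\bigr).
\]
Using \eqref{contr}, we find that $(p,q,v)=\zeta-\hat\zeta$ satisfies
\begin{equation}\label{red}
\begin{split}
\eps\dot p&=q,\\
\eps\dot q&=G(p,q,\tau)+\theta\eps^k+\eps\,O(|p|+|q|+|v|+\eps^k),\\
\eps\tfrac{\dd}{\dd\tau}|v|&\le-\kappa|v|+C(|p|+|q|+\eps^k).
\end{split}
\end{equation}
In particular, for $\tau'\le\tau$,
\begin{equation}\label{vmax}
|v(\tau)|\le|v(\tau')|+C\max_{[\tau',\tau]}\bigl(|p|+|q|+\eps^k\bigr).
\end{equation}

\subsection{Before the Bifurcation}

For $\tau<0$ we compare $p$ with $p_0=-\theta\eps^k/\mu$. Put
\[
\tilde p=p-p_0,\qquad\tilde q=q-\eps\dot p_0,\qquad
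N=\bigl(|\mu|\tilde p^2+\tilde q^2\bigr)^{1/2}.
\]

\begin{prop}\label{p:before}
There is $S\ge2$ such that, for small $T$ and $\eps$, and for
$\tau_1\le\tau\le-S\eps^{2/3}$,
\begin{equation}\label{before}
N\le\tfrac1{10}|\mu|^{1/2}|p_0|,\qquad |p|+|q|+|v|\le C\eps^k/|\tau| .
\end{equation}
\end{prop}

\begin{proof}
At $\tau_1$, Lemma \ref{l:tikh} gives $N=O(\eps^{k+1})$ and
$v=\eps^ky_k+O(\eps^{k+1})$, with constants depending on $\tau_0$. Since
$|y_k|\le C/|\tau|$, both inequalities hold strictly at $\tau_1$ for small
$\eps$. Consider the maximal subinterval starting at $\tau_1$ on which the first
inequality holds. There it implies the second, by \eqref{vmax}.

Write $G=\mu p-p^3+aq$, where $a=\nu-2p-p^2$. We have $|\tilde p|\le|p_0|/10$. If
$k=1$, then $p>0$ and $a\le0$. If $k\ge2$, then $|p|\le C\eps$. In both cases
\[
a\le C\eps,\qquad |a|\le C(|\tau|+\eps/|\tau|).
\]
Now $\eps\,\dd\tilde p/\dd\tau=\tilde q$, and
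\[
\eps\frac{\dd\tilde q}{\dd\tau}=\mu\tilde p+a\tilde q+\eps a\dot p_0-p^3
-\eps^2\ddot p_0+\eps\,O(|p|+|q|+|v|+\eps^k).
\]
We use the bounds $p^2\le C\eps^2/\tau^2$ and
$|p|+|q|\le C(\eps^k/|\tau|+N/|\tau|^{1/2})$, and the fact that $|\mu|$ is
decreasing. They give
\begin{align*}
\dot N&\le C\Bigl(\frac1{|\tau|^{1/2}}+\frac{\eps}{|\tau|^{5/2}}\Bigr)N+C|v|
+C\Bigl(\frac{\eps^k}{|\tau|}+\frac{\eps^{k+1}}{|\tau|^3}\Bigr),\\
\eps\tfrac{\dd}{\dd\tau}|v|&\le-\kappa|v|
+C\Bigl(\frac N{|\tau|^{1/2}}+\frac{\eps^k}{|\tau|}\Bigr).
\end{align*}
For a large constant $C_1$, the sum $N+C_1\eps|v|$ therefore satisfies the first
of these inequalities without the term $C|v|$. Its initial value is at most
$\eps^k$. The coefficient of $N$ has a bounded integral over
$[-T,-\eps^{2/3}]$, so Gronwall's lemma yields
\[
N\le C\Bigl(\eps^k\bigl|\ln|\tau|\bigr|+\frac{\eps^{k+1}}{\tau^2}\Bigr)
\le C\bigl(T^{1/4}+S^{-3/2}\bigr)|\mu|^{1/2}|p_0| ,
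\]
with $C$ independent of $S$. For $T$ small and $S$ large the prefactor is less
than $1/20$. Hence the subinterval extends to $-S\eps^{2/3}$.
\end{proof}

\subsection{Through the Bifurcation}

Fix $S$ as above, and put
\[
h=\eps^{1/3},\qquad\alpha=\theta\eps^{k-1},\qquad\tau=h^2s,\qquad p=hX(s).
\]
Then $q=h^2X'$, the prime denoting $\dd/\dd s$. By
\eqref{red}--\eqref{before}, for small $\eps$ and as long as
$s,|X|,|X'|\le\lne$,
\begin{equation}\label{inner}
X''=X(s-X^2-2X')+\alpha+\cE,\qquad
|\cE(s)|\le h^{1/2}\Bigl(|\alpha|+\max_{[-S,s]}(|X|+|X'|)\Bigr).
\end{equation}
Indeed, each neglected term is bounded by the last bracket times $Ch\lne^2$. The
quantity $Z=s-X^2+(\ii-1)X'$ satisfies
\begin{equation}\label{Zeq}
Z'=(\ii-1)XZ+1+(\ii-1)(\alpha+\cE),\qquad X^2=s-\re Z-\im Z .
\end{equation}
To leading order, the branch $x_+$ corresponds to $Z=0$, $X>0$. We show that the
solution comes close to it.

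\begin{prop}\label{p:during}
Let $S'\ge1$ be given. There is $C$ such that, for small $\eps$, there is a time
$s_2\ge S'$ with
\[
X(s_2)>0,\qquad|Z(s_2)|\le s_2/4,\qquad
X^2+|X'|\le C(1+|s|)\ \text{ on }[-S,s_2].
\]
Moreover, $s_2\le C$ if $k=1$, and $s_2\le C\lne^{2/3}$ if $k\ge2$.
\end{prop}

\begin{proof}
\emph{Step 1: The limit equation.}
Let $D=X/\alpha$. By \eqref{before}, for small $\eps$ the point $(D,D')(-S)$
lies in the compact set
\[
\mathcal K=\Bigl\{S(D-S^{-1})^2+(D'-S^{-2})^2\le\frac1{50S}\Bigr\}.
\]
Let $\alpha_0=1$ if $k=1$, and $\alpha_0=0$ otherwise. By \eqref{inner} and
Gronwall's lemma, on bounded intervals $(D,D')$ is uniformly close, as
$\eps\to0$, to the solution with the same initial data of
\begin{equation}\label{limit}
D''=D(s-\alpha_0D^2-2\alpha_0D')+1 .
\end{equation}
Along solutions of \eqref{limit}, the energy
$H=\frac12D'^2-\frac12sD^2+\frac14\alpha_0D^4-D$ satisfies
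\[
H'=-\tfrac12D^2-2\alpha_0DD'^2 .
\]
On $\mathcal K$ at $s=-S$ we have $D>0$ and
$H\le\frac1{50S}-\frac1{2S}+\frac2{S^4}<0$. The energy decreases while $D>0$,
and it is nonnegative where $D=0$. So $D>0$ and $H<0$ for all $s\ge-S$. In
particular, the solutions of \eqref{limit} starting in $\mathcal K$ are global.

\step{Step 2: The case $k=1$.}
Here $\alpha=1$ and $D=X$. For solutions of \eqref{limit}, equation \eqref{Zeq}
becomes $Z'=(\ii-1)XZ+\ii$. Since $\im Z=X'$, we obtain
\[
\bigl(|Z|^2-2X\bigr)'=-2X|Z|^2\le0 .
\]
Thus $|Z|^2\le C+2(s+\sqrt2|Z|)^{1/2}$, and $|Z|=O(s^{1/4})$ as $s\to\infty$,
uniformly on $\mathcal K$. By Step 1, any large fixed $s_2$ has the required
properties.

\step{Step 3: Escape from $\xs$.}
From now on $k\ge2$. The limit solutions satisfy $D''\ge1$ for $s\ge0$. So there
is a fixed $s_0\ge1$ such that $D(s_0),D'(s_0)\ge2$ for small $\eps$. Let $s_*$
be the first time after $s_0$ at which $X^2+2|X'|=s/4$ or $s=\lne$.

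Put $W=\sqrt s\,D+D'$. On $[s_0,s_*]$, and as long as $D'\ge1$ and
$W(s)\ge\frac12\max_{[s_0,s]}W$, equation \eqref{inner} gives
\[
D''\ge\tfrac34sD-Ch^{1/2}W,\qquad W'\ge\tfrac12\sqrt s\,W .
\]
So $W$ increases, and $D''>0$ wherever $D'=1$. Both conditions therefore persist
up to $s_*$, and $W\ge\exp\frac13(s^{3/2}-s_0^{3/2})$. Since $|\alpha|W\le s$, we
get $s_*\le C\lne^{2/3}$. Hence
\begin{equation}\label{exit}
X^2+2|X'|=s_*/4,\qquad XX'>0\qquad\text{at }s=s_* .
\end{equation}
Also $s_*\to\infty$ as $\eps\to0$, because $X,X'=O(\alpha)$ on bounded
intervals. The sign of $X(s_*)$ is that of $\theta$, and may be negative.

\step{Step 4: An almost monotone quantity.}
Write $Z=|Z|\e^{\ii\phi}$, with $\phi$ continuous and $\phi(s_0)$ near $0$. Put
\[
\Phi=|Z|\e^\phi,\qquad J=s-\Phi,\qquad Q(\phi)=\e^{-\phi}(\cos\phi+\sin\phi).
\]
We have $\dd Q/\dd\phi=-2\e^{-\phi}\sin\phi$. So $Q$ decreases on $[-2\pi,-\pi]$
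from $\e^{2\pi}$ to $-\e^\pi$, increases on $[-\pi,0]$ to $Q(0)=1$, and
decreases on $[0,\pi]$. It is less than $1$ on $[-\pi,\infty)\setminus\{0\}$.
While \eqref{inner} is valid, $Z\ne0$ and $\phi\le\pi$, equation \eqref{Zeq}
gives
\begin{equation}\label{polar}
X^2=s-\Phi Q(\phi),\qquad\phi'=X+O(1/|Z|),\qquad
J'=1-Q(-\phi)+O(h^{1/3}).
\end{equation}
In particular $J'\ge-Ch^{1/3}$. On $[s_0,s_*]$ we have $\re Z\ge3s/4$ and
$|\im Z|\le s/8$, so that $|\phi|\le1/6$ and $\Phi\ge s/2$. As
$J(s_0)=O(\alpha)$, it follows that $J(s_*)\ge-h^{1/4}$.

\step{Step 5: The excursion.}
We shall find $s_2\in[s_*,2s_*]$ with $X(s_2)>0$, $|Z(s_2)|\le s_2/4$, and
$|Z|\le2\e^{2\pi}s$ on $[s_*,s_2]$. This will finish the proof. It suffices to do
so along a subsequence of any given sequence of solutions with $\eps\to0$.

Put $t=\sqrt{s_*}(s-s_*)$ and $U=X/\sqrt{s_*}$. By \eqref{exit}, we may assume
that the data at $t=0$ converge. Then $U$ converges in $C^1$ to a solution of
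\[
\frac{\dd^2U}{\dd t^2}=U\Bigl(1-U^2-2\frac{\dd U}{\dd t}\Bigr),
\]
on every compact interval on which the latter exists. In the limit $\Phi/s_*$ is
a constant $\Phi_0$, and $\Phi_0\in[\frac12,1]$ by Step 4. The limiting angle
obeys
\[
\frac{\dd\phi}{\dd t}=U,\qquad
\frac{\dd U}{\dd t}=-\frac{\Phi_0}2\frac{\dd Q}{\dd\phi},\qquad
U^2+\Phi_0Q(\phi)=1 .
\]
This is the motion of a particle in the potential $\frac12\Phi_0Q$. At $t=0$ we
have $|\phi|\le1/6$ and $\phi U\ge0$. Moreover $U\ne0$, since otherwise $\phi=0$
and $\dd U/\dd t=0$, contrary to \eqref{exit}.

If $U(0)>0$, the particle moves to the right and reaches $\pi/2$. If $U(0)<0$,
it moves to the left, turns at the point of $(-2\pi,-\pi)$ where $Q=1/\Phi_0$,
and comes back to $-\pi/2$. In both cases there is a finite $t_1>0$ with
$|\phi(t_1)|=\pi/2$, $U(t_1)>0$, and $-2\pi<\phi\le\pi/2$ on $[0,t_1]$. The
integral of $1-Q(-\phi)$ over $[0,t_1]$ is positive.

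Let $s_1=s_*+t_1/\sqrt{s_*}$. By \eqref{polar} and Step 4, there is $c>0$ such
that, far enough along the subsequence,
\[
X(s_1)>0,\qquad|\phi(s_1)|<\pi,\qquad J(s_1)\ge2c^2s_*^{-1/2},
\]
and $|Z|\le2\e^{2\pi}s$ on $[s_*,s_1]$.

\step{Step 6: Capture.}
Let $s_2\ge s_1$ be the first time at which $|Z|\le s/4$, $|\phi|=\pi$ or
$s=2s_*$. On $[s_1,s_2]$, relations \eqref{polar} give $J\ge c^2s_*^{-1/2}$.
Hence $\Phi\le s$ and $|Z|\le\e^\pi s$, so that \eqref{inner} remains valid.
Since $Q(\phi)\le1$, we also have $X^2\ge J$. Therefore
\[
X\ge cs_*^{-1/4},\qquad\phi'\ge cs_*^{-1/4}-C/s_*\ge\tfrac12cs_*^{-1/4}.
\]
It follows that $s_2-s_1=O(s_*^{1/4})$. This excludes $s_2=2s_*$, and
$\phi(s_2)=-\pi$ is impossible because $\phi$ increases. If $\phi(s_2)=\pi$,
then $|Z(s_2)|\le\e^{-\pi}s_2$. So $|Z(s_2)|\le s_2/4$ in every case.
\end{proof}

\subsection{After the Bifurcation}

Let $\tau_2=h^2s_2$ and
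\begin{equation}\label{chi}
\chi(\tau)=|\alpha-1|\frac\eps\tau+\frac\eps{\tau^{1/2}}+\frac{\eps^2}{\tau^{5/2}}
+\frac{\tau_2}{\tau^{1/2}}\exp\Bigl(-\frac{\tau^{3/2}-\tau_2^{3/2}}{12\eps}\Bigr).
\end{equation}
The first term vanishes when $k=1$, owing to the normalization $r_0(0)=1$.

\begin{prop}\label{p:after}
If $S'$ is large and $T,\eps$ are small, then for $\tau_2\le\tau\le T$,
\[
|\zeta(\tau)|\le C\sqrt\tau,\qquad|\zeta(\tau)-\zeta_+(\tau)|\le C\chi(\tau).
\]
\end{prop}

\begin{proof}
\emph{Step 1: A trapping region.}
Put
\[
\Xi=\mu-p^2+(\ii-1)\Bigl(q-\frac\eps{2\sqrt\tau}\Bigr).
\]
For $S'\ge9$, Proposition \ref{p:during} gives $p>0$ and $|\Xi|\le\tau/3$ at
$\tau_2$. We have $|p^2-\mu|\le\sqrt2|\Xi|$. So, as long as $|\Xi|\le\tau/2$,
\[
\tfrac12\sqrt\tau\le p\le2\sqrt\tau,\qquad
|q|\le|\Xi|+\frac\eps{\sqrt\tau},\qquad
\Bigl|1-\frac p{\sqrt\tau}\Bigr|\le C\Bigl(\frac{|\Xi|}\tau+\tau\Bigr).
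\]
From \eqref{red} and $(\ii-1)^2=-2\ii$ we obtain
\begin{multline*}
\eps\dot\Xi=(\ii-1)p\,\Xi+(\ii-1)(\alpha-1)\eps
+\ii\eps\Bigl(1-\frac p{\sqrt\tau}\Bigr)\\
+O\bigl(\tau|q|+\eps\sqrt\tau+\eps|v|+\eps^2\tau^{-3/2}\bigr).
\end{multline*}
Since $\eps\tau^{-3/2}\le S'^{-3/2}$, for $T$ small and $S'$ large this gives
\begin{equation}\label{Xi}
\eps\tfrac{\dd}{\dd\tau}|\Xi|\le-\tfrac14\sqrt\tau\,|\Xi|
+C\eps\bigl(|\alpha-1|+\sqrt\tau+|v|+\eps\tau^{-3/2}\bigr),
\end{equation}
with $C$ independent of $S'$. The last bracket is bounded while $\zeta\in\cB$.
We fix $S'$ so large that the right-hand side is negative when $|\Xi|=\tau/2$.
Then this value is never reached. By \eqref{vmax} and the two preceding
propositions, $|v|\le C\sqrt\tau$. This proves the first bound.

\step{Step 2: Comparison with $\chi$.}
The forcing term in \eqref{Xi} is now at most $C\tau\chi$. On the other hand,
$\eps\frac{\dd}{\dd\tau}(\sqrt\tau\chi)\ge-\frac18\tau\chi$, and
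$\sqrt\tau\chi\ge\tau$ at $\tau_2$. So a large multiple of $\sqrt\tau\chi$ is a
supersolution, and $|\Xi|\le C\sqrt\tau\chi$. Since $\hat\zeta=O(\eps)$, we get
$|\xi-\sqrt\mu|+|\eta|\le C\chi$.

Finally, $\eps|\dot y_+|\le C\eps/\sqrt\tau\le C\chi$, so \eqref{contr} gives
\[
\eps\tfrac{\dd}{\dd\tau}|y-y_+|\le-\kappa|y-y_+|+C\chi .
\]
We have $\eps|\dot\chi|\le C\sqrt\tau\chi\le\frac12\kappa\chi$ for small $T$,
and $|y-y_+|\le C\sqrt\tau\le C\chi$ at $\tau_2$. A second comparison yields
$|y-y_+|\le C\chi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Distances in the coordinates $x$ and $\zeta$ are comparable, and
$\hat\zeta=O(\eps)$. Proposition \ref{p:before} gives \eqref{b0} for
$\tau\le-S\eps^{2/3}$. Propositions \ref{p:during} and \ref{p:after}, together
with \eqref{vmax}, give
\[
|\zeta(\tau)|\le C\bigl(\eps^{1/3}+|\tau|^{1/2}\bigr),\qquad
-S\eps^{2/3}\le\tau\le T .
\]
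This yields the rest of \eqref{b0}, as well as \eqref{a1}.

If (D2) holds, then $\alpha=1$ and $\tau_2\le C\eps^{2/3}$. The last display
gives \eqref{a2} on $[\eps^{2/3},\tau_2]$. For $\tau\ge\tau_2$, the exponential
term of \eqref{chi} is at most $Chs^{-5/2}=C\eps^2\tau^{-5/2}$, so \eqref{a2}
follows from Proposition \ref{p:after}.

If (D2) fails, then $\tau_2\le C\delta^2$. Choose $c_2$ so large that
$c_2\delta^2\ge\tau_2$ and the exponential in \eqref{chi} is at most $\eps$ for
$\tau\ge c_2\delta^2$. Then Proposition \ref{p:after} gives \eqref{b2}, and the
last display gives \eqref{b1}.
\end{proof}

\section{Lower Bounds}\label{s:low}

A square-root branch satisfies $f(x_+(\lambda),\lambda)\in\R b$, so
$Ax_+(\lambda)\in\R b+O(\lambda)$. By continuity of the branch,
\begin{equation}\label{dir}
x_+(\lambda)/\sqrt\lambda\ \text{ tends to a nonzero multiple of }A^{-1}b
\quad\text{as }\lambda\to0+ .
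\end{equation}

\subsection{Arbitrary Inputs}

The following bound shows that \eqref{a2} has the optimal order for
$\tau\ge\eps^{1/2}$.

\begin{prop}\label{p:univ}
Assume (H1)--(H3), and let $x_+$ be a square-root branch for some feedback.
There are $c_0,T>0$ such that, for any bounded measurable input $u(\cdot)$ and
$\eps\le\tau\le T$, every solution of $\eps\dot x=f(x,\cdot)+bu$ on
$[\tau,4\tau]$ satisfies
\[
E:=\max_{[\tau,4\tau]}\|x-x_+\|\ge c_0\,\eps/\sqrt\tau .
\]
\end{prop}

\begin{proof}
We may assume $E\le\sqrt\tau$. By (H3), $b$ is not an eigenvector of $A$. So
\eqref{dir} provides a row vector $\ell$ with $\ell b=0$ and
$\ell x_+(\lambda)/\sqrt\lambda\to1$. Then $\ell f$ vanishes on $x_+$, and
$\eps|\ell\dot x|\le CE$. Hence
\[
\tfrac12\sqrt\tau\le|\ell x_+(4\tau)-\ell x_+(\tau)|\le CE+CE\tau/\eps
\le 2CE\tau/\eps .\qedhere
\]
\end{proof}

\subsection{Admissible Feedbacks}

\begin{proof}[Proof of Theorem \ref{t:low}]
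Let $\varrho=\eps^{1/3}$ if (D2) holds, and $\varrho=\delta$ otherwise. Suppose
that, along a sequence $\eps\to0$, there are solutions with
$\max_{|\tau|\le T}\|x-\bar x\|=o(\varrho)$.

\step{Step 1: Center manifold reduction.}
Let $\hat A=A+b\,\partial_xu(0,0)$. Two branches of equilibria meet at the
origin, so $\hat A$ is singular. Its kernel is $\R A^{-1}b$. By (A1) and (A2),
the eigenvalue $0$ has a single Jordan block, of size $1$ or $2$, and all other
eigenvalues have negative real part.

Consider the autonomous system for $(z,\tau,\eps)$ in the fast time, where
$z=x-\xs(\tau)$. It has a local center manifold of class $C^8$. This manifold
contains all nearby equilibria, and attracts solutions exponentially for as long
as they stay near the origin \cite{Ca}. So for small $T$ and $\tau\ge-T/2$, the
center coordinates of our solutions satisfy the reduced equations up to errors
$O(\e^{-c/\eps})$. These errors affect none of the estimates below, and we do
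not write them.

Let $\xi$ be the first Jordan coordinate of $z$. By \eqref{dir} we can normalize
it so that $\xi/\sqrt\lambda\to1$ along $x_+$. Our assumption then gives
\begin{equation}\label{conv}
X(s):=\xi(\varrho^2s)/\varrho\longrightarrow\sqrt{s_+}
\quad\text{uniformly on }[-1,1],\qquad s_+=\max(s,0).
\end{equation}

If the block has size $1$, the reduced equation is
$\eps\dot\xi=O(|\tau\xi|+|\xi|^3+\eps)$, since the branch $x_+$ forces the
coefficient of $\xi^2$ to vanish. Then $X'=O(\varrho^4/\eps)\to0$, which
contradicts \eqref{conv}.

So the block has size $2$. Take the right-hand side of the equation for $\xi$ as
the second coordinate. Then
\[
\eps\dot\xi=\eta,\qquad\eps\dot\eta=\Gamma(\xi,\eta,\tau,\eps),\qquad
\Gamma(0,0,\tau,0)=0 .
\]
The linear part of $\Gamma$ is $R\eps$, where $-R$ is the second Jordan
coordinate of $\dot x^\star(0)$. If (D2) fails, then
$\dot x^\star(0)\in\ker\hat A$, and so $R=0$. Give $\xi,\eta,\tau,\eps$ the
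weights $1,2,2,3$. For $\eps=0$, both $\eta$ and $\Gamma$ vanish on $x_+$.
Therefore
\begin{equation}\label{Gamma}
\Gamma=R\eps+a_1\xi(\tau-\xi^2)-a_2\xi\eta+(\text{terms of weight}\ge4).
\end{equation}
By (A1), the functions $\bar\mu(\tau)=\partial_\xi\Gamma(0,0,\tau,0)$ and
$\bar\nu(\tau)=\partial_\eta\Gamma(0,0,\tau,0)$ are negative for small $\tau<0$.
In particular $a_1\ge0$.

\step{Step 2: A bound on the velocity.}
Put $Y(s)=\eta(\varrho^2s)/\varrho^2$ and $\sigma=\eps/\varrho^3\le1$. For
$|s|\le1$ we have $\xi,\eta=O(\varrho)$, so
$|\Gamma|\le C(\varrho^3+\varrho|\eta|)$. This means that
\[
\sigma X'=Y,\qquad\sigma|Y'|\le C(1+|Y|).
\]
Since $X$ is bounded, every interval of length $\sigma$ contains a point where
$|Y|\le C$. By Gronwall's lemma, $Y$ is uniformly bounded on $[-1,1]$. If (D2)
holds, then $\sigma=1$ and $X$ is uniformly Lipschitz, which contradicts
\eqref{conv}.

From now on (D2) fails. Thus $\sigma=1/\lne$, $R=0$, and
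\begin{equation}\label{XY}
\sigma X'=Y,\qquad\sigma Y'=a_1X(s-X^2)-a_2XY+O(\varrho).
\end{equation}

\step{Step 3: The case $a_1=0$.}
In the sense of distributions,
$\sigma X''+\frac12a_2(X^2)'=O(\varrho/\sigma)$. Letting $\eps\to0$ and using
\eqref{conv}, we get $a_2=0$. Then $X''=O(\varrho/\sigma^2)\to0$, so
$\sqrt{s_+}$ would be affine on $(-1,1)$. This is false.

\step{Step 4: The case $a_1>0$.}
Since $R=0$, the function
$\xi_1(\tau)=-\partial_\eps\Gamma(0,0,\tau,0)/\bar\mu(\tau)$ is $C^1$ across
$0$. For $p=\xi-\eps\xi_1$ we have $\eps\dot p=\eta+O(\eps^2)$ and, by
\eqref{Gamma},
\[
\eps\dot\eta=\bar\mu p+\bar\nu\eta+
O\bigl(|p\eta|+\eta^2+|\tau|p^2+|p|^3+\eps(|p|+|\eta|+\eps)\bigr).
\]
Let $N=(|\bar\mu|p^2+\eta^2)^{1/2}$. For small negative $\tau$, the function
$|\bar\mu|$ is decreasing and $\bar\nu<0$. Hence
$\dot N\le C\eps|\tau|^{-1/2}$ as long as $N\le\eps$ and $\tau\le-\eps^{2/3}$.

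Fix $\tau_1<0$ close to $0$. Lemma \ref{l:tikh}, applied with $k=1$ on
$[2\tau_1,\tau_1]$, gives $N(\tau_1)=O(\eps^2)$. If $|\tau_1|$ is small enough,
it follows that $N\le\eps$ up to $\tau=-\eps^{2/3}$. At this time, which is
$s=-\sigma^{2/3}$, we obtain $|X|+|Y|\le C\varrho$. Since $X$ is bounded,
\eqref{XY} and Gronwall's lemma now give
\[
|X(s)|\le C\varrho\,\e^{C(s+\sigma^{2/3})/\sigma}
=C\varrho\,\eps^{-C(s+\sigma^{2/3})},\qquad0\le s\le1 .
\]
For a small fixed $s>0$ this tends to $0$, which contradicts \eqref{conv}.
\end{proof}

\section{Scope of the Results}\label{s:rem}

We end with three questions which the theorems leave open.
\begin{itemize}
\item \emph{Imperfect control.} The feedback \eqref{feedback} is explicit, but
it uses the field $f$ itself, whereas that of \cite{Be} is a cubic polynomial in
the state. Both use the value of $\lambda$. We have made no claim about errors in
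the model.
\item \emph{More than two critical eigenvalues.} If $b$ controls three or more
directions, a feedback can violate (A2). Theorem \ref{t:low} does not say whether
this can reduce the maximal error. Proposition \ref{p:univ} still applies, and
with $\tau=\eps$ it shows that the error is always at least of order
$\eps^{1/2}$.
\item \emph{Flat branches.} If $f$ is smooth but not analytic, $\xs$ may be flat
at $0$ without being constant. Theorem \ref{t:main} does not cover this case.
\end{itemize}

\end{document}
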